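# An information-dimension threshold for multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing error bounds for regression with noisy or missing covariates contain a term that persists when the responses are noiseless. We determine how many responses remove it. The coefficient matrix has size $d_1\times d_2$ and rank $r$, with a Gaussian left factor and a well-conditioned right factor. The covariate cells are either independent, sub-Gaussian and corrupted by a known nondegenerate mechanism, or correlated Gaussian and missing completely at random. Let $\delta$ be the probability that a covariate is not an atom of its conditional law given what was recorded. If $r/d_1$ exceeds $\delta$ by a fixed margin, a nonconvex estimator using $O(d_1+d_2)$ samples has Frobenius error $O(\sigma\sqrt r)$ at noise level $\sigma\le1$. In particular, it is exact when $\sigma=0$. If $r/d_1$ is below $\delta$ by a fixed margin, every estimator has error at least of order $\sqrt{rd_1/n}$, even when $\sigma=0$. This lower bound assumes that $d_1\le n\le e^{cd_1}$ and that the nonatomic parts have almost everywhere continuous densities. In that case $\delta$ is the conditional Rényi information dimension. For missing data, a polynomial-time method attains the clean-data rate everywhere above the threshold. For general mechanisms the estimator is not shown to be efficiently computable.

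## 1 Introduction

Covariates collected in practice are often mismeasured or partly missing. The standard remedy in high dimensions replaces the unobserved second moments by unbiased surrogates [9, 2]. Li and Wu [8] developed this approach for the multi-response model $Y=X\Theta^*+N$ with low-rank $\Theta^*$; see also [20]. Their recovery bound is proportional to a prefactor $\phi(\mathbb Q,\sigma)$, where $\mathbb Q$ is the corruption mechanism and $\sigma$ is the noise level of the responses. The prefactor grows with $\Theta^*$ and stays positive at $\sigma=0$. For one response, the cost of corrupted covariates has been studied through lower bounds in [10, 19, 15, 3].

This leaves a basic question about the multi-response problem: is the cost intrinsic, or can the responses pay it? Li and Wu also ask about multiplicative errors and non-Gaussian data. We answer the first question in a model that includes both.

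The responses of a subject are $r$ linear measurements of that subject's covariates. Wu and Verdú [21, 22] showed that a mixed discrete and continuous signal can be stably recovered from known random measurements once their number per coordinate exceeds its information dimension. In regression, the measurement matrix is itself the unknown. It has $rd_1$ free parameters, and there may be no subject whose covariates are all recorded correctly. We show that the threshold nevertheless stays in the same place.

Our results are as follows. All of them concern a generic $\Theta^*$ and the two covariate models of Sect. 2.1.

1. If $r\ge(\delta+\gamma)d_1$ for a fixed $\gamma>0$, then $O(d_1+d_2)$ samples give stable recovery of both $\Theta^*$ and $X$. Recovery is exact when $\sigma=0$ (Theorem 1).
2. If $r\le(\delta-\gamma)d_1$ and the conditional laws are regular, no estimator improves on the rate $\sqrt{rd_1/n}$ for $d_1\le n\le e^{cd_1}$ (Theorem 2). Moment correction is then rate optimal when $d_2=O(d_1)$ and $\sigma\le1$.
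3. For missing data above the threshold, a polynomial-time method attains the rate $\sigma\sqrt{r(d_1+d_2)/n}$ of fully observed covariates [11] (Theorem 3 and Corollary 2). This covers the missing-data model of [8].

The main step is a strong convexity inequality that holds jointly in the covariates and the coefficients, all the way down to the threshold (Proposition 2).

Several earlier works are close in spirit. Krzakala, Mézard and Zdeborová [7] used the nonrigorous replica method to predict counting thresholds for learning a measurement matrix from sparse signals. For noiseless missing data, Pimentel-Alarcón, Boston and Nowak [13] give algebraic conditions for completing a generic low-rank matrix. In our notation they use of order $rd_1$ subjects, and they give no dimension-free stability bound. Centofanti, Hubert and Rousseeuw [1] observe that additional responses can help to detect contaminated cells. Our proofs borrow the union-of-subspaces argument of [21, 22], the distinction between compressible and incompressible vectors from [16], and the positivity of the noise operator [12].

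Sect. 2 describes the model and the estimator. Sect. 3 states the main results, and Sect. 4 verifies the regularity conditions and treats specific errors. Sect. 5 concludes. Proofs are in the appendices.

We write $d=d_1$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a matrix $M$, its $i$th row is $M_i$, its $j$th column is $M^j$, and $M_I$ is its restriction to the rows in $I$. The distance from $v$ to the vectors with at most $s$ nonzero entries is $\operatorname{tail}_s(v)$.

## 2 Problem setup

### 2.1 Model setting

We observe $(Z,Y)$, where $Z$ is a corrupted version of $X\in\mathbb R^{n\times d}$ and
$$Y=X\Theta^*+N,\qquad \Theta^*=AB .$$
Here $A\in\mathbb R^{d\times r}$, with $r\le d$, has independent $\mathcal N(0,1/d)$ entries. The matrix $B\in\mathbb R^{r\times d_2}$ is fixed and unknown, and its $r$ singular values lie in $[1/\kappa,1]$. The noise $N$ has independent $\mathcal N(0,\sigma^2)$ entries. The objects $A$, $N$ and $(X,Z)$ are independent, and probabilities refer to all three.

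Some genericity of $\Theta^*$ is needed. If $r-1$ responses each copied one covariate, the other covariates would be left with a single response.

We consider two models for the covariates.

**Model I (independent cells).** The pairs $(X_{ij},Z_{ij})$ are independent copies of a pair $(x,z)$ with known law. The variable $x$ is sub-Gaussian with mean 0 and variance 1. Put
$$\delta=\mathbb P\{x\text{ is not an atom of its conditional law given }z\}.$$
We assume that $\mathbb E[x\mid z]$ is not identically zero. If $\delta<1$, we also assume that $x$ is not constant on the event that it is such an atom. This excludes, for example, a single atom at zero, which carries no information about scale.

We call the law *regular* if, for almost every $z$, the nonatomic part of the conditional law has a density that is continuous Lebesgue almost everywhere. By Rényi's theorem [14], $\delta$ is then the average information dimension of the conditional law.

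**Model II (correlated covariates, missing data).** The rows of $X$ are independent $\mathcal N(0,\Sigma_x)$. The matrix $\Sigma_x$ is unknown, with eigenvalues in $[1/\kappa,\kappa]$. Each cell is missing independently with known probability $\rho<1$. We put $\delta=\rho$ and count this model as regular.

Fix a margin $\gamma>0$. Positive constants $c,C$ depend only on $\gamma$, $\kappa$, and the law of $(x,z)$ or $\rho$. The upper bounds use the scaling
$$d\ge C,\qquad C(d_1+d_2)\le n\le e^{cd},\qquad 0\le\sigma\le1. \tag{1}$$

### 2.2 Error-corrected estimators

We start from a moment estimator $\tilde\Theta$. In Model I, choose a bounded function $g$ with $\mathbb Eg(z)=0$ and $\mathbb E[g(z)x]=1$. Apply it entrywise and put $\tilde\Theta=g(Z)^\top Y/n$. In Model II, let $\tilde Z$ equal $Z/(1-\rho)$ with zeros in the missing cells. Using the surrogates of [9, 8], put
$$\tilde\Theta=\hat\Gamma^{-1}\tilde Z^\top Y/n,\qquad \hat\Gamma=\tilde Z^\top\tilde Z/n-\rho\operatorname{diag}(\tilde Z^\top\tilde Z/n).$$

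Now suppose that $r\ge(\delta+\gamma)d$. In Model I, let $\Lambda(z)$ consist of the $L$ heaviest atoms of the conditional law, or all of them if there are fewer. Take the constant $L$ so large that
$$\bar\delta:=\mathbb P\{x\notin\Lambda(z)\}\le\delta+\gamma/2$$
and $x$ is not constant on the event $x\in\Lambda(z)$. In Model II, put $\Lambda(z)=\{z\}$ for an observed cell, $\Lambda(z)=\emptyset$ for a missing cell, and $\bar\delta=\rho$.

A cell of a matrix $X'$ is *free* if $X'_{ij}\notin\Lambda(Z_{ij})$. Let $\mathcal X$ be the set of matrices with at most $(\bar\delta+\varepsilon)d$ free cells in each row and at most $(\bar\delta+\varepsilon)n$ in each column. Our estimator is
$$(\hat X,\hat\Theta)\in\operatorname*{arg\,min}\Big\{\|Y-X'\Theta'\|_F:\ X'\in\mathcal X,\ \operatorname{rank}\Theta'\le r,\ \|\Theta'-\tilde\Theta\|_{\rm op}\le\eta/2\Big\}. \tag{2}$$
The small constants $\varepsilon$ and $\eta$ are chosen in the proofs. The estimator does not use $\sigma$.

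### 2.3 Regularity conditions

**Definition 1 (Deviation condition).** The estimator $\tilde\Theta$ satisfies the deviation condition if $\tilde\Theta=G\Theta^*+\Xi$, where
$$\|G-I\|_{\rm op}\le C\sqrt{d/n},\qquad \|\Xi\|_{\rm op}\le C\sigma\sqrt{(d_1+d_2)/n}.$$

**Definition 2 (Joint restricted strong convexity).** The data satisfy joint restricted strong convexity with curvature $\alpha$ and radius $\eta$ if $X\in\mathcal X$ and
$$\|X'\Theta'-X\Theta^*\|_F\ge\alpha\big(\sqrt n\,\|\Theta'-\Theta^*\|_F+\|X'-X\|_F\big) \tag{3}$$
whenever $X'\in\mathcal X$ and $\|\Theta'-\Theta^*\|_{\rm op}\le\eta$.

Inequality (3) has no tolerance term, which is what allows exact recovery. The radius may be decreased without changing $\alpha$. Both conditions are verified in Sect. 4.

## 3 Main results

### 3.1 Statistical recovery bounds

**Theorem 1.** *In Model I or II, suppose that (1) holds and $r\ge(\delta+\gamma)d$. With probability at least $1-e^{-cd}$, problem (2) has a solution, and every solution satisfies*
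$$\|\hat\Theta-\Theta^*\|_F\le C\sigma\sqrt r,\qquad \|\hat X-X\|_F\le C\sigma\sqrt{nr}.$$
*In particular, $(\hat X,\hat\Theta)=(X,\Theta^*)$ when $\sigma=0$.*

**Theorem 2.** *In Model I or II, suppose that $d\ge C$, $d\le n\le e^{cd}$ and $\sigma\ge0$. Every estimator $\check\Theta$, even one that knows $B$, $\sigma$ and $\Sigma_x$, satisfies each of the following with probability at least $0.9$.*

*(i) $\|\check\Theta-\Theta^*\|_F\ge c\min(\sigma,1)\sqrt{rd/n}$.*

*(ii) If the law is regular and $r\le(\delta-\gamma)d$, then $\|\check\Theta-\Theta^*\|_F\ge c\sqrt{rd/n}$.*

**Remark 1.** (i) The two theorems locate the threshold at $r=\delta d$, including the constant. By Theorem 2(i), the bound on $\hat\Theta$ in Theorem 1 is optimal when $n$ is proportional to $d$.

(ii) Let $\Pi$ be the projector onto the top $r$ right singular vectors of $\tilde\Theta$. Under (1) and the deviation condition,
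$$\|\tilde\Theta\Pi-\Theta^*\|_F\le2\sqrt{2r}\,\|\tilde\Theta-\Theta^*\|_{\rm op}\le C\sqrt{r(d_1+d_2)/n}. \tag{4}$$
Theorem 2(ii) is therefore sharp when $d_2=O(d_1)$.

(iii) The restriction $n\le e^{cd}$ in Theorem 2(ii) cannot be dropped. With exponentially many subjects, missing data yield complete cases.

### 3.2 Computational algorithms

Call the corruption *flagged* in Model II, and in Model I when almost every conditional law is either a point mass or nonatomic. The free cells of $X$ and the values of all its other cells are then known. This includes missingness that depends on the missing value, such as censoring at a detection limit.

A *completion* is a matrix that agrees with $X$ outside the free cells of $X$. Define the convex set
$$\mathcal S=\{\Theta':\Theta'\Pi=\Theta',\ \|\Theta'-\tilde\Theta\Pi\|_{\rm op}\le\eta/2\}.$$
Starting from $\Theta^0=\tilde\Theta\Pi$, iterate
$$X^t\in\operatorname*{arg\,min}_{\text{completions }X'}\|Y-X'\Theta^t\|_F,\qquad \Theta^{t+1}=\operatorname{Proj}_{\mathcal S}\big(\Theta^t+\mu(X^t)^\top(Y-X^t\Theta^t)\big). \tag{5}$$
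This is projected gradient descent combined with variable projection [5]. Each step requires $n$ least squares fits and one singular value decomposition.

**Theorem 3.** *Suppose that the corruption is flagged, (1) holds, $r\ge(\delta+\gamma)d$ and $\sigma\le c$. Take $\mu=c/(nd)$. With probability at least $1-e^{-cd}$, for all $t\ge0$,*
$$\|\Theta^t-\Theta^*\|_F\le e^{-ct/d}\sqrt r+C\sigma\sqrt{r(d_1+d_2)/n}.$$

**Remark 2.** The same rate holds without flags once $\sigma$ is small enough, although not by an efficient algorithm. Let $g_0>0$ be the minimum over cells of $\operatorname{dist}(X_{ij},\Lambda(Z_{ij})\setminus\{X_{ij}\})$. Let $u=C\sigma\sqrt{nr}$ be the bound in Theorem 1, with $\sigma$ known. If $2u<g_0$, a cell of $X$ is not free exactly when a point of $\Lambda(Z_{ij})$ lies within $u$ of $\hat X_{ij}$, and that point is its value. The proof of Theorem 3 uses the flags only to obtain this information.

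## 4 Consequences for errors-in-variables regression

The theorems rest on two propositions, which hold in both models.

**Proposition 1.** *Under (1), the deviation condition holds with probability at least $1-e^{-cd}$.*

**Proposition 2.** *There are constants $\varepsilon,\eta,\alpha>0$ such that, under (1) and $r\ge(\delta+\gamma)d$, joint restricted strong convexity holds with probability at least $1-e^{-cd}$.*

### 4.1 Additive noise case

Let $z=x+w$ in Model I, with $w$ independent of $x$. Then $\mathbb E[xe^{itz}]\ne0$ for small $t\neq0$, so $\mathbb E[x\mid z]$ is not identically zero. Bayes' formula gives the following values of $\delta$, and shows that each law is regular. Densities are assumed continuous almost everywhere.

**Corollary 1.** *Theorems 1 and 2 apply with:*

*(a) $\delta=1$, if $x$ and $w$ have densities;*

*(b) $\delta=\rho$, if $x$ has a density, and $w$ is zero with probability $1-\rho$ and otherwise drawn from a density;*

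*(c) $\delta=0$, if $x$ is discrete and $w$ is arbitrary.*

Thus, for Gaussian covariates, no rank $r\le(1-\gamma)d$ removes the cost of Gaussian measurement error. For discrete covariates such as genotypes, any rank $r\ge\gamma d$ gives exact recovery at $\sigma=0$, whatever the fixed error variance. The threshold depends on the type of the uncertainty and not on its size.

Multiplicative errors $z=xu$ behave similarly. Let $x$ have a density and let $u\ge0$ be independent of $x$. Suppose that $u$ lies in a countable set of positive values with probability $1-\rho>0$, and is otherwise zero or drawn from a density. Then $\delta=\rho$.

### 4.2 Missing data case

**Corollary 2.** *In Model II, suppose that (1) holds and $d_2\le\kappa d_1$. The smallest Frobenius error that can be guaranteed with probability $0.9$ has order*
$$\sigma\sqrt{rd/n}\quad\text{if }r\ge(\rho+\gamma)d,\qquad\qquad \sqrt{rd/n}\quad\text{if }r\le(\rho-\gamma)d.$$
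*Both rates are attained in time polynomial in $n$ and $\log(1/\sigma)$. When $\sigma=0$ in the first case, the iterates (5) converge linearly to $\Theta^*$.*

The lower bounds are Theorem 2. The upper bounds follow from Theorem 3 in the first case when $\sigma\le c$, and from (4) otherwise. So missing covariates cost only a constant factor once the rank exceeds the expected number of missing cells per subject by a fixed fraction of $d$.

## 5 Conclusion

For generic coefficient matrices and regular laws, the error caused by corrupted covariates vanishes with the response noise when $r/d_1$ exceeds the conditional information dimension, and persists when $r/d_1$ is smaller. For missing data the threshold is reached in polynomial time and at the clean-data rate.

Three questions remain open. We do not know whether the threshold can be reached efficiently without flags. Without flags, we have proved the clean-data rate only when $n$ is proportional to $d$ or $\sigma$ is very small. Finally, we have not determined the smallest admissible ratio $n/d$.

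## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Work on the events of Propositions 1 and 2, together with $\|A\|_{\rm op}\le3$ and $\|N\|_{\rm op}\le3\sigma\sqrt n$. By (1), $\|\tilde\Theta-\Theta^*\|_{\rm op}\le\eta/8$. Hence $(X,\Theta^*)$ is feasible, and (3) applies to every feasible pair. The feasible set is closed, and (3) makes the sublevel sets bounded, so a solution exists.

The matrix $W=\hat X\hat\Theta-X\Theta^*$ has rank at most $2r$. Optimality gives
$$\|W\|_F^2\le2\langle N,W\rangle\le2\sqrt{2r}\,\|N\|_{\rm op}\|W\|_F .$$
Both bounds now follow from (3). ∎

**Proof of Theorem 2.** Since $\|\check\Theta B^+-A\|_F\le\kappa\|\check\Theta-\Theta^*\|_F$, it suffices to consider estimators $\check A$ of $A$. We use a form of the van Trees argument [4], and begin with (ii).

*Step 1: side information.* In Model I, let $f_z$ be the density of the nonatomic part of the conditional law. Put $f_{z,w}(u)=\operatorname{ess\,inf}_{|v-u|\le w}f_z(v)$. By regularity, $\mathbb E\int f_{z,w}\uparrow\delta$ as $w\downarrow0$. Fix $w\le1$ such that $\mathbb E\int f_{z,w}\ge\delta-\gamma/4$.

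Let $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The convolution of $f_{z,w}$ with $w^{-1}\varphi(\cdot/w)$ is at most $f_z$ almost everywhere. We can therefore generate each row of $X$ as
$$X_i=m_i+w\,\omega_i ,$$
with the following properties. The vector $\omega_i$ is supported on a random set $F_i$, which contains each index independently with probability at least $\delta-\gamma/4$. Given $(Z,m,F)$, its coordinates in $F_i$ are independent with density $\varphi$.

Model II has the same representation. There $F_i$ is the set of missing cells, $w=\kappa^{-1/2}$, and $\varphi$ is the standard normal density. Indeed, $\Sigma_x-w^2I\succeq0$, so an independent $\mathcal N(0,w^2I)$ summand can be split off.

Reveal $(Z,m,F)$ to the estimator. Let $\mathcal G$ be the event that $|F_i|\ge r+1+\gamma d/4$ for all $i$. Then $\mathbb P(\mathcal G^c)\le e^{-cd}$.

*Step 2: Fisher information.* Assume first that $\sigma>0$. Condition on side information in $\mathcal G$, and fix an entry $A_{ka}$ and a subject. Drop the subject's index, so that $x=m+w\omega$ now denotes the whole row.

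The density of the response is $p(y\mid A)=\mathbb E\,\psi_y(A^\top x)$, where $\psi_y(u)$ is the $\mathcal N(B^\top u,\sigma^2I)$ density at $y$. Put $h=A_F(A_F^\top A_F)^{-1}e_a$, extended by zeros outside $F$. Then $A^\top h=e_a$. Integration by parts in $\omega$ gives
$$\frac{\partial p}{\partial A_{ka}}=\mathbb E\big[x_k\,h^\top\nabla_x\{\psi_y(A^\top x)\}\big]=-\mathbb E\big[\psi_y(A^\top x)S\big],\qquad S=h_k+\frac{x_k}{w}\sum_{j\in F}h_j\frac{\varphi'}{\varphi}(\omega_j).$$
The score is therefore $-\mathbb E[S\mid y]$. The terms of the sum are independent and centered, so the Fisher information is at most
$$\mathbb ES^2\le C(1+m_k^2)|h|^2 .$$
By the mean of the inverse Wishart law, $\mathbb E_A|h|^2=d/(|F|-r-1)\le4/\gamma$. None of these bounds depends on $\sigma$.

*Step 3: estimation error.* Let $q$ be the joint density of $(A,Y)$ given the side information, and put $J=\mathbb E(\partial\log q/\partial A_{ka})^2$ under $q$. The prior contributes $d$ to $J$, and the scores of the subjects are orthogonal. Since $\mathbb Em_k^2\le C$, we get $\mathbb E[J1_{\mathcal G}]\le Cn$.

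With all other arguments fixed, $\sup q\le\frac12\int|\partial q/\partial A_{ka}|\,dA_{ka}$. Hence
$$\mathbb P\big(|\check A_{ka}-A_{ka}|\le s,\ \mathcal G\big)\le s\,\mathbb E[\sqrt J\,1_{\mathcal G}]\le Cs\sqrt n\qquad\text{for all }s>0. \tag{A.1}$$
This extends to $\sigma=0$. To see this, approximate the estimator in probability by functions continuous in $Y$, apply (A.1) to these functions, and let $\sigma\downarrow0$.

Choose $s=c/\sqrt n$ so that the right side of (A.1) is $1/40$. By Markov's inequality, with probability at least $0.95-\mathbb P(\mathcal G^c)$, at least half of the $rd$ entries have error above $s$. This proves (ii).

For (i) we may assume that $\sigma>0$. Reveal $X$. Each subject then contributes at most $X_{ik}^2/\sigma^2$, so $\mathbb EJ\le d+Cn/\sigma^2$. Step 3 applies with $s=c\min(\sigma,1)/\sqrt n$. ∎

## Appendix B. Proof of Theorem 3

Work on the events used for Theorem 1, together with $\|X\|_{\rm op}\le C\sqrt n$. Put $e=\sigma\sqrt{r(d_1+d_2)/n}$.

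*A comparison point.* Let $\Theta_0=\Theta^*\Pi$ and $\Delta_0=\Theta_0-\Theta^*$. Since $G\Theta^*$ has rank at most $r$, we have $\|\tilde\Theta(I-\Pi)\|_{\rm op}\le\|\Xi\|_{\rm op}$. Thus $\|G\Delta_0\|_{\rm op}\le2\|\Xi\|_{\rm op}$, and $\|\Delta_0\|_F\le Ce$. Also $\Theta_0\in\mathcal S$, and every point of $\mathcal S$ is within $\eta$ of $\Theta^*$ in operator norm.

*The noise.* Let $X^\circ=X+E^\circ$ be the completion that minimizes $\|Y-X'\Theta^*\|_F$, and let $N^\circ=Y-X^\circ\Theta^*$. Let $F_i$ be the set of free cells in row $i$ of $X$. Inequality (3), with $\Theta'=\Theta^*$, shows that $|\Theta^{*\top}v|\ge\alpha|v|$ for $v$ supported on $F_i$.

The rows $E^\circ_i$ and $N^\circ_i$ are linear functions of complementary orthogonal projections of $N_i$. So, given $(X,Z,A)$, the matrices $E^\circ$ and $N^\circ$ are independent. Their rows are independent centered Gaussian vectors with covariance at most $C\sigma^2I$. With probability at least $1-e^{-cd}$,
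$$\|E^\circ\|_{\rm op}+\|N^\circ\|_{\rm op}\le C\sigma\sqrt n,\qquad \sqrt r\,\|X^{\circ\top}N^\circ\|_{\rm op}\le Cne .$$

*One iteration.* Define
$$D=X^t-X^\circ,\quad \Delta=\Theta^t-\Theta^*,\quad \Delta'=\Theta^t-\Theta_0=\Delta\Pi,\quad W=X^\circ\Delta+D\Theta^t,\quad w=\|W\|_F .$$
The residual is $R=Y-X^t\Theta^t=N^\circ-W$. The normal equations for the two completions give $\langle R,D\Theta^t\rangle=0$ and $\langle N^\circ,D\Theta^*\rangle=0$.

Apply (3) to $(X+D,\Theta^t)$. Its left side is $\|W-E^\circ\Delta\|_F$, so for small $\sigma$,
$$w\ge\tfrac\alpha2\big(\sqrt n\,\|\Delta\|_F+\|D\|_F\big). \tag{B.1}$$

Let $H=-(X^t)^\top R\,\Pi$, so that $\Theta^{t+1}=\operatorname{Proj}_{\mathcal S}(\Theta^t-\mu H)$. We have $X^t\Delta'=W-D\Theta^t-X^\circ\Delta_0+D\Delta'$. The normal equations then yield
$$\langle H,\Delta'\rangle=w^2-\langle W,X^\circ\Delta_0\rangle+\langle W,D\Delta'\rangle-\langle N^\circ,X^\circ\Delta'\rangle-\langle N^\circ,D(\Delta+\Delta')\rangle .$$
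By (B.1), the last four terms are bounded in absolute value by $C\sqrt n\,ew$, $C\eta w^2$, $C\sqrt n\,ew$ and $C\sigma w^2$, respectively. Decrease $\eta$ and the bound on $\sigma$ if necessary. Then
$$\langle H,\Delta'\rangle\ge w^2/2-Cne^2 .$$

Next, the optimality of $X^t$ gives $\|R\|_F\le\|N^\circ-X^\circ\Delta\|_F$. Expanding both sides,
$$w^2\le\|X^\circ\Delta\|_F^2+2\langle N^\circ,D\Delta\rangle\le Cnd+C\sigma w^2 .$$
Therefore $w\le C\sqrt{nd}$, and (B.1) gives $\|X^t\|_{\rm op}\le C\sqrt{nd}$. It follows that
$$\|H\|_F\le\|X^t\|_{\rm op}w+\sqrt r\,\|X^{\circ\top}N^\circ\|_{\rm op}+\|D\|_F\|N^\circ\|_{\rm op}\le C\big(\sqrt{nd}\,w+ne\big).$$

Projection onto $\mathcal S$ is nonexpansive. With $\mu=c/(nd)$, we obtain
$$\|\Theta^{t+1}-\Theta_0\|_F^2\le\|\Delta'\|_F^2-\mu w^2/2+C\mu ne^2\le(1-c/d)\|\Theta^t-\Theta_0\|_F^2+Ce^2/d .$$
Iterate this inequality, and use $\|\Theta^0-\Theta_0\|_F\le\sqrt r$ and $\|\Delta_0\|_F\le Ce$. ∎

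## Appendix C. Proofs of Section 4

We use the standard bounds for sub-Gaussian matrices and sample covariances that follow from Bernstein's inequality and a net argument [18, Chapter 4].

**Proof of Proposition 1.** In Model I, take $G=g(Z)^\top X/n$ and $\Xi=g(Z)^\top N/n$. The matrix $G$ is an average of outer products of sub-Gaussian vectors, and $\mathbb EG=I$. In Model II, take $G=\hat\Gamma^{-1}\tilde Z^\top X/n$ and $\Xi=\hat\Gamma^{-1}\tilde Z^\top N/n$. The rows of $\tilde Z$ are sub-Gaussian, so $\hat\Gamma$ and $\tilde Z^\top X/n$ are both within $C\sqrt{d/n}$ of $\Sigma_x$. In both models, the bound on $\Xi$ follows by conditioning on $Z$. ∎

From now on we write $\delta$ for $\bar\delta$ and $\gamma$ for $\gamma/2$. Thus $r\ge(\delta+\gamma)d$ and $\delta\le1-\gamma$. Let $x\in\mathbb R^d$ denote one row of $X$, and let $F$ be its set of free cells. Both models have the following properties.

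- **(P1)** The set $F$ contains each index independently with probability $\delta$.
- **(P2)** The vector $x$ is centered and sub-Gaussian. Given $F$, we have $x=\mu_F+M_F\omega$, where $\omega$ has independent, centered, unit-variance, $C$-sub-Gaussian coordinates. Moreover, $\|M_F\|_{\rm op}\le C$ and $M_FM_F^\top\succeq c\,I_{F^c}$, where $I_{F^c}$ is the coordinate projector.
- **(P3)** For each $j$, $\mathbb E[xx^\top1_{\{j\notin F\}}]\succeq cI$.

In Model I, the lower bounds in (P2) and (P3) hold because a cell is not constant given that it is not free.

Let $I_j$ be the set of rows in which column $j$ of $X$ is not free. With probability at least $1-e^{-cd}$, for all $j$ and all sets of rows $I$,
$$\sigma_{\min}(X_{I_j})\ge c\sqrt n,\qquad \|X_I\|_{\rm op}\le C(|I|/n)^{1/3}\sqrt n+C\sqrt d . \tag{C.1}$$
The first bound follows from (P3). The second is a union bound over $I$, using $\sqrt{u\log(e/u)}\le Cu^{1/3}$ for $0<u\le1$.

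**Lemma C.1.** *There is a constant $c_0\in(0,1)$ such that the following hold with probability at least $1-e^{-cd}$. First,*
$$\|A\|_{\rm op}\le3,\qquad |A^\top v|\ge c_0|v|\quad\text{whenever }|\operatorname{supp}v|\le(\delta+\gamma/2)d. \tag{C.2}$$
*Second, if $\varepsilon\le\gamma/4$, then $\|(X'-X)A\|_F\ge c_0\|X'-X\|_F$ for all $X'\in\mathcal X$.*

*Proof.* The bound $\|A\|_{\rm op}\le3$ fails with probability at most $e^{-d/2}$. For a fixed unit vector $v$, we have $\mathbb P(|A^\top v|\le2c_0)\le C^dc_0^r$.

Fix a subspace of dimension $m\le r-\gamma d/2$. Its unit sphere has a $(c_0/3)$-net of size at most $(9/c_0)^m$. Hence the probability that $\|A\|_{\rm op}\le3$ and $|A^\top v|<c_0$ for some unit $v$ in the subspace is at most $C^dc_0^{\gamma d/2}$.

Statement (C.2) involves at most $2^d$ such subspaces. For the second statement, fix the free cells of $X_i'$ and the values of its other cells. Then $X_i'-X_i$ lies in a subspace of dimension at most $(\delta+\gamma/4)d+1$ that does not depend on $A$. There are at most $n(L+1)^d$ choices, with $L=1$ in Model II. A union bound with $c_0$ small finishes the proof. ∎

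In the next two lemmas, $A$ is fixed and satisfies (C.2), and $d$ is large. Let $P_F$ project $\mathbb R^r$ onto the orthogonal complement of the rows of $A$ indexed by $F$.

**Lemma C.2.** *(i) There is a constant $c_1>0$ such that $\mathbb E|P_Fb|^2\ge c_1|b|^2$ for every $b\in\mathbb R^r$.*

*(ii) For each $\xi\in(0,1)$ there are $\theta,\varepsilon_1,c_\xi>0$ with the following property. Let $\mathcal U\subset\mathbb R^r$ be a fixed subspace of dimension at most $\varepsilon_1d$. With probability at least $1-e^{-c_\xi d}$, every unit vector $v$ with*
$$|\operatorname{supp}v\setminus F|\le\varepsilon_1d\quad\text{and}\quad\operatorname{tail}_{\xi d}(v)\ge\xi$$
*satisfies $\operatorname{dist}(A^\top v,\mathcal U)\ge\theta$.*

*Proof.* Fix $b\in\mathbb R^r$, $\tau>0$ and a set $\mathcal V\subset\mathbb R^d$. Let $\mathcal C$ be the family of sets $F$ with $|F|\le(\delta+\gamma/4)d$ that support some $v\in\mathcal V$ with $|A^\top v-b|\le\tau$. Let $Q$ contain each index independently with probability $p=\gamma(1-\delta)/8$. We claim that
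$$\mathbb P(F\in\mathcal C)\le\sup_{v\in\mathcal V}\mathbb P\big(|v_Q|\le2\tau/c_0\big)+e^{-\gamma d/24}. \tag{C.3}$$

To prove this, let $S$ contain each index independently with probability $\gamma/8$. Obtain $F'$ from $F$ by redrawing the memberships in $S$. Given $S$ and $F\setminus S$, the two sets are independent and identically distributed. By Jensen's inequality,
$$\mathbb P(F\in\mathcal C,\ F'\in\mathcal C)\ge\mathbb P(F\in\mathcal C)^2 .$$
So $\mathbb P(F\in\mathcal C)$ is at most $\mathbb P(F'\in\mathcal C\mid F\in\mathcal C)$.

Condition on $F\in\mathcal C$, and choose a witness $v$. Except with probability $e^{-\gamma d/24}$, we have $|S|\le\gamma d/4$. If in addition $F'\in\mathcal C$, with witness $v'$, then (C.2) applies to $v-v'$. Hence
$$|v_{F\setminus F'}|\le|v-v'|\le2\tau/c_0 .$$
Each element of $F$ belongs to $F\setminus F'$ independently with probability $p$. This proves (C.3). Note also that the size restriction in $\mathcal C$ fails with probability at most $e^{-cd}$.

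For (i), let $|b|=1$, $\tau=c_0\sqrt p/12$ and $\mathcal V=\{v:|v|\ge1/4\}$. Every $v$ with $|A^\top v-b|\le\tau$ lies in $\mathcal V$. The variable $|v_Q|^2/|v|^2$ takes values in $[0,1]$ and has mean $p$, so it is at least $p/2$ with probability at least $p/2$. On that event $|v_Q|>2\tau/c_0$. Thus (C.3) gives $\mathbb P(|P_Fb|>\tau)\ge p/4$, and (i) follows.

For (ii), let $\tau=c_0\xi\sqrt p/4$ and
$$\mathcal V=\{v:|v|\le1,\ \operatorname{tail}_{\xi d/2}(v)\ge\xi\}.$$
For $v\in\mathcal V$, discard its $\lfloor\xi d/2\rfloor$ largest coordinates. The remaining squared coordinates are each at most $2/(\xi d)$, and their sum is at least $\xi^2$. Chernoff's bound gives $\mathbb P(|v_Q|^2\le p\xi^2/2)\le e^{-p\xi^3d/16}$. By (C.3), $\mathbb P(F\in\mathcal C)\le2e^{-c_2d}$ for every $b$, where $c_2>0$ depends on $\xi$.

Put $\theta=\tau/2$ and take $\varepsilon_1\le\xi/2$. If $v$ violates (ii), then $v_F\in\mathcal V$, and $A^\top v_F$ is within $\theta$ of the set
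$$\{u-A^\top v':\ u\in\mathcal U,\ |u|\le3,\ |v'|\le1,\ |\operatorname{supp}v'|\le\varepsilon_1d\}.$$
This set has a $\theta$-net of size at most $\exp\{C\varepsilon_1d\log(e/(\varepsilon_1\theta))\}$. For small $\varepsilon_1$ this is at most $e^{c_2d/2}$. A union bound over $b$ in the net proves (ii). ∎

The next lemma shows that a subject can absorb a change of coefficients only through a nearly sparse change of covariates. It allows $F$ to depend on $x$.

**Lemma C.3.** *For each $\xi\in(0,1)$ there are $\varepsilon_0,\eta_0,c_\xi>0$ with the following property. Fix $\Delta\in\mathbb R^{d\times r}$ with $\|\Delta\|_F=1$. With probability at least $1-e^{-c_\xi d}$, every $v$ with*
$$|\operatorname{supp}v\setminus F|\le\varepsilon_0d\quad\text{and}\quad|A^\top v+\Delta^\top x|\le\eta_0$$
*satisfies $\operatorname{tail}_{\xi d}(v)\le\xi(1+|v|)$.*

*Proof.* Take $\theta$ and $\varepsilon_1$ from Lemma C.2(ii). Let $\zeta>0$ be small compared with $\theta\xi$ and with $(1-\delta)c_1$. Put $\varepsilon_2=\varepsilon_1e^{-2/\zeta^3}$. We shall take $\varepsilon_0\le\varepsilon_2$ and $\eta_0\le\zeta$.

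The singular values $s_1\ge s_2\ge\cdots$ of $\Delta$, extended by zeros, satisfy $\sum s_\ell^2=1$. Comparison with the harmonic series gives an integer $\ell\in[\varepsilon_2d,\varepsilon_1d]$ with $\ell s_\ell^2\le\zeta^3$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the best rank-$\ell$ approximation. Let $\mathcal U$ be the row space of $\Delta_1$. Then $\|\Delta_2\|_{\rm op}^2\le\zeta^3/\ell$.

*Case 1: $\|\Delta_2\|_F\le\zeta$.* For a centered sub-Gaussian vector,
$$|\Delta_2^\top x|\le C\big(\|\Delta_2\|_F+\sqrt\ell\,\|\Delta_2\|_{\rm op}\big)\le C\zeta$$
with probability at least $1-e^{-\ell}$ [6]. Every $v$ as in the statement then has $\operatorname{dist}(A^\top v,\mathcal U)\le C\zeta$.

Suppose that $\operatorname{tail}_{\xi d}(v)>\xi(1+|v|)$. Then $|v|>\xi$. Lemma C.2(ii), applied to $v/|v|$, gives $\operatorname{dist}(A^\top v,\mathcal U)\ge\theta\xi$. This contradicts the choice of $\zeta$.

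*Case 2: $\|\Delta_2\|_F>\zeta$.* We show that no such $v$ exists. Let $b_j$ be the rows of $\Delta_2$, and put $f(F)=\sum_{j\notin F}|P_Fb_j|^2$. Removing an index from $F$ can only increase $|P_Fb_j|$. So (P1) and Lemma C.2(i) give
$$\mathbb Ef\ge(1-\delta)c_1\zeta^2 .$$
Adding one index to $F$ deletes one summand and lowers the rank of $P_F$ by at most one. It therefore changes $f$ by at most $2\|\Delta_2\|_{\rm op}^2\le2\zeta^3/(\varepsilon_2d)$. By McDiarmid's inequality, $f(F)\ge(1-\delta)c_1\zeta^2/2$ except with probability exponentially small in $d$. Condition on such an $F$.

Fix a set $T$ with $|T|\le\varepsilon_0d$. Let $P$ project onto the orthogonal complement of $\mathcal U$ and the rows of $A$ indexed by $F\cup T$. Then $P_F-P$ is a projector of rank at most $2\ell$. By (P2), the matrix $H=P\Delta^\top M_F=P\Delta_2^\top M_F$ satisfies
$$\|H\|_F^2\ge c\big(f(F)-2\zeta^3\big)\ge c\zeta^2,\qquad \|H\|_{\rm op}^2\le C\zeta^3/\ell .$$
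For $\omega$ as in (P2) and any vector $y$, the small-ball inequality [17, Corollary 2.4] states that
$$\mathbb P\big(|H\omega-y|<\|H\|_F/2\big)\le2\exp\big(-c\|H\|_F^2/\|H\|_{\rm op}^2\big).$$
Hence $|P\Delta^\top x|\ge c\zeta$ except with probability $2e^{-c\ell}$.

For small $\varepsilon_0$, a union bound makes this hold for all $T$ at once. If $v$ is supported on $F\cup T$, then $|A^\top v+\Delta^\top x|\ge|P\Delta^\top x|\ge c\zeta$. It remains to take $\eta_0<c\zeta$. ∎

**Proof of Proposition 2.** We choose the small constants in the order $\xi,\varepsilon,t,\eta$, and then take $n/d$ and $d$ large. In Steps 1–4, the constants $c,C$ do not depend on these choices. We first treat $d_2=r$ and $B=I$.

*Step 0: the good event.* Take $\varepsilon_0$ and $\eta_0$ from Lemma C.3. Choose $\varepsilon$ with $5\varepsilon\le\min(\varepsilon_0,\xi,\gamma)$.

Call a cell *fragile* if $\Lambda(Z_{ij})\setminus\{X_{ij}\}$ has a point within $t$ of $X_{ij}$. The sets $\Lambda(z)$ are finite, so we can choose $t$ such that a cell is fragile with probability at most $\varepsilon$. In Model II no cell is fragile.

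With probability at least $1-e^{-cd}$, all of the following hold.

- The bounds (C.1) and the conclusions of Lemma C.1 hold.
- In every row and column of $X$, the fraction of free cells is within $\varepsilon$ of $\delta$, and the fraction of fragile cells is at most $2\varepsilon$. In particular, $X\in\mathcal X$.
- For each point of a fixed $\eta$-net of the Frobenius unit sphere in $\mathbb R^{d\times r}$, the conclusion of Lemma C.3 fails for at most $\xi n$ subjects.

For the last item, the subjects are independent given $A$. Its failure probability is therefore at most $(3/\eta)^{dr}2^ne^{-c_\xi\xi dn}$, which is at most $e^{-d}$ when $n/d$ and $d$ are large.

*Step 1: reduction.* Let $X'\in\mathcal X$ and $E=X'-X$. Let $\Delta=\Theta'-A$ satisfy $\|\Delta\|_{\rm op}\le\eta$, and put $h=\|\Delta\|_F\le\eta\sqrt d$. Define
$$W=X'\Theta'-XA=EA+X\Delta+E\Delta .$$
For $\eta\le c_0/2$, Lemma C.1 gives $\|E\|_F\le C(\|W\|_F+\sqrt n\,h)$. It therefore suffices to prove that $\|W\|_F\ge\eta\sqrt n\,h$.

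Suppose that this fails. Then $h>0$, and
$$\|E\|_F\le C\sqrt n\,h,\qquad \|EA+X\Delta\|_F\le C\eta\sqrt n\,h . \tag{C.4}$$

*Step 2: the support of $E$.* Let $T$ be the set of cells that are not free in $X$ and have $E_{ij}\ne0$. Let $O$ be the set of cells that are not free in $X'$ and have $E_{ij}\neq0$. A cell of $O$ is fragile or has $|E_{ij}|>t$.

In any row or column, the number of cells of $T$ is at most the number of cells of $O$, plus the number of free cells of $X'$, minus the number of free cells of $X$. Consequently,
$$|T_i|\le4\varepsilon d+|E_i|^2/t^2,\qquad |T^j|\le4\varepsilon n+|E^j|^2/t^2 .$$
Call row $i$ *bad* if $|T_i|>5\varepsilon d$, and column $j$ *bad* if $|T^j|>5\varepsilon n$. By (C.4), there are at most $C\eta^2n/(\varepsilon t^2)$ bad rows. The number $k$ of bad columns satisfies
$$k\le Ch^2/(\varepsilon t^2). \tag{C.5}$$

*Step 3: the rows of $E$ are nearly sparse.* Put $\bar E=E/h$ and $\bar\Delta=\Delta/h$. Let $\Delta^\#$ be a net point within $\eta$ of $\bar\Delta$. By (C.4), $\|\bar EA+X\Delta^\#\|_F\le C\eta\sqrt n$. So at most $C\eta^2n/\eta_0^2$ rows of this matrix have norm above $\eta_0$.

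Let $I$ consist of these rows, the bad rows, and the rows where the conclusion of Lemma C.3 fails for $\Delta^\#$. For small $\eta$ we have $|I|\le2\xi n$. For $i\notin I$,
$$\operatorname{tail}_{\xi d}(\bar E_i)\le\xi(1+|\bar E_i|).$$
Form $\tilde E$ from $\bar E$ by setting the rows in $I$ to zero and keeping only the $\lfloor\xi d\rfloor$ largest entries of every other row. By (C.1) and (C.4),
$$\|\tilde EA+X\bar\Delta\|_F\le C\eta\sqrt n+\|X_I\|_{\rm op}+C\xi\sqrt n\le C\xi^{1/3}\sqrt n . \tag{C.6}$$

*Step 4: the contradiction.* Let $J$ be the set of columns in which $\tilde E$ has more than $\sqrt\xi\,n$ nonzero entries. Then $|J|\le\sqrt\xi\,d$. Write $\tilde E=E'+E''$, where $E'$ contains the columns in $J$.

Let $P_X$ project onto the column space of $X$. Applying (C.1) to the support of each column of $E''$ gives
$$\|P_XE''\|_F\le C\xi^{1/6}\|E''\|_F\le C\xi^{1/6}\sqrt n .$$
Put $M=X^+E'$ and $D=\tilde E-XM=E''+(I-P_X)E'$. Then
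$$DA=(I-P_X)(\tilde EA+X\bar\Delta)+P_XE''A .$$
Each row of $D$ has at most $(\xi+\sqrt\xi)d$ nonzero entries. For small $\xi$, (C.2) and (C.6) therefore give $\|D\|_F\le C\xi^{1/6}\sqrt n$. Since $X(MA+\bar\Delta)=\tilde EA+X\bar\Delta-DA$, we also have
$$\|MA+\bar\Delta\|_F\le C\xi^{1/6}. \tag{C.7}$$

Suppose that column $j$ is not bad. The column $\tilde E^j$ vanishes on $I_j\setminus T^j$, so $XM^j=-D^j$ on these rows. By (C.1) and $|T^j|\le\xi n$, the corresponding submatrix of $X$ has least singular value at least $c\sqrt n/2$. Hence $|M^j|\le C|D^j|/\sqrt n$.

The columns of $M$ that are not bad thus have total Frobenius norm at most $C\xi^{1/6}$. By (C.7), $\bar\Delta$ is within $C\xi^{1/6}$ in Frobenius norm of a matrix of rank at most $k$. Using (C.5), we conclude that
$$1=\|\bar\Delta\|_F\le C\xi^{1/6}+\sqrt k\,\|\bar\Delta\|_{\rm op}\le C\xi^{1/6}+\frac{C\eta}{\sqrt\varepsilon\,t}.$$
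This is false when $\xi$, and then $\eta$, are small. So (3) holds for $B=I$.

*Step 5: general $B$.* Rotate the responses so that $B=(B_0,0)$, with $B_0$ invertible. Split $W=X'\Theta'-X\Theta^*$ and $\Delta=\Theta'-\Theta^*$ into the corresponding column blocks. Divide the radius by $\kappa$.

The case already proved, applied to $W_{(1)}B_0^{-1}$, gives
$$\sqrt n\,\|\Delta_{(1)}\|_F+\|E\|_F\le C\|W\|_F .$$
The second block is $W_{(2)}=X\Delta_{(2)}+E\Delta_{(2)}$. Hence
$$c\sqrt n\,\|\Delta_{(2)}\|_F\le\|W\|_F+\eta\|E\|_F\le C\|W\|_F .$$
Together these inequalities prove (3). ∎
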